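# Resilient Leader-Follower Consensus in Polynomial Time at Optimal Connectivity on Unknown Time-Varying Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient algorithms for resilient leader-follower consensus rely on robustness conditions that are much stronger than connectivity. This paper shows that connectivity suffices when at most $F$ of the $n$ agents, leaders included, are Byzantine. The agents have distinct labels and a common clock and know their current in-neighbors. The directed, time-varying network is otherwise unknown to them. Call a time interval a window if, in the union of its graphs, every follower has $2F+1$ disjoint paths from the leaders. One window per state update is necessary for exact tracking. We give a deterministic algorithm that tracks a $B$-bit reference exactly with $O(n^{29})$ windows per update. It uses no cryptography, and its message size and computation are polynomial in $n$, $B$ and the length of the update interval. When links cannot be detected and messages are delayed or lost, the result holds with $3F+1$ paths.

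## I. Introduction

In resilient leader-follower consensus, followers must track a reference known only to the leaders, while unidentified leaders and followers spread false information. Usevitch and Panagou [1] achieved exact tracking of a time-varying reference with the Multi-Source Resilient Propagation Algorithm (MS-RPA). As in certified propagation [2], a follower accepts a value once $F+1$ in-neighbors report it. Their theorem requires a fixed digraph that is strongly $(2F+1)$-robust with respect to the leaders. They left time-varying graphs and asynchronous communication for future work. Robustness conditions also underlie the Mean-Subsequence-Reduced algorithms [3] and their leader-follower versions for time-varying graphs [4].

When the total number of faults is bounded, robustness is far from necessary. Dolev [5] showed that reliable communication in an unknown network needs only $2F+1$ disjoint paths. Maurer, Tixeuil and Défago [6] found the exact condition for dynamic networks; see also [7]. However, these algorithms forward a record of every route, or every set of relays, that a message may have used. They can send exponentially many records, and their acceptance tests are set packing or hitting set problems. The optimizations in [8] reduce the cost observed in simulations.

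Other approaches meet a similar obstacle. The multi-hop method of Yuan and Ishii [9] weakens the robustness condition as the relay range grows, but it uses all paths within that range and needs the local topology to be known. For $F$ adversarial edges in an unknown undirected graph of diameter $D$, Hitron and Parter [10] use $(FD\log n)^{O(F)}$ rounds.

The question is therefore whether a condition like robustness is needed for polynomial cost. We show that it is not, for at most $F$ misbehaving agents in total and a reference taking $2^B$ possible values. The contributions are as follows.

- We give the Witness-Based Resilient Propagation Algorithm (WB-RPA) for synchronous, labeled agents that know their current in-neighbors. It achieves exact tracking on unknown time-varying digraphs when each update interval contains $O(n^{29})$ windows of joint $(2F+1)$-connectivity from the leaders. It is deterministic and has polynomial communication and computation, with exponents independent of $F$ (Theorem 1).
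- On every graph sequence, the number of steps it needs per update is within a factor $O(n^{29})$ of that of any deterministic algorithm. This includes algorithms that know the sequence and send unbounded messages (Theorem 2).
- With delays, losses and undetectable links, and still with a common clock, connectivity $3F+1$ suffices (Theorem 3).

To our knowledge, no polynomial algorithm at connectivity $2F+1$ was known for unknown directed networks, even fixed ones. The exponent is large, so the result settles a question of complexity and does not yet give a practical controller. It does not cover the $F$-local fault model, which [1] handles under its stronger graph condition.

Section II fixes notation and Section III states the problem. Section IV contains the algorithm and the proofs. An example follows in Section V, and Section VI concludes.

## II. Notation and Preliminaries

The agents are $\mathcal V=\{1,\dots,n\}$, and the network at step $t$ is $\mathcal D(t)=(\mathcal V,\mathcal E(t))$. An edge $(i,j)$ lets $i$ send to $j$. The in-neighbors of $i$ form the set $\mathcal V_i(t)$. The leaders are $\mathcal L\subset\mathcal V$, and the follower set $S_f=\mathcal V\setminus\mathcal L$ is nonempty.

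For $y\in\mathbb R^{\mathcal V}$ and $Q\subseteq\mathcal V$, write $y(Q)=\sum_{a\in Q}y(a)$. Besides $\|\cdot\|_1$, we use the inner-product norm

$$\|y\|^2=y(\mathcal V)^2+\tfrac15\sum_a y(a)^2 .$$

It is strictly increasing in each coordinate on the nonnegative orthant. By Cauchy–Schwarz,

$$\|y\|_1^2\le 5n\|y\|^2. \tag{1}$$

If $y$ is the point of least norm in a closed convex set containing $z$, then $\langle y,z-y\rangle\ge0$, so

$$\|z-y\|^2\le\|z\|^2-\|y\|^2. \tag{2}$$

We also use the fact that a convex quadratic program with rational data can be solved exactly in polynomial time [11].

### A. Resilient Consensus Preliminaries

**Definition 1** (see [1], [3]). A set is *$F$-total* if it has at most $F$ elements. A digraph is *strongly $k$-robust* with respect to $\mathcal L$ if every nonempty set of followers contains an agent with at least $k$ in-neighbors outside that set.

**Definition 2.** A digraph is *$k$-connected from $\mathcal L$* if every follower $v$ is the endpoint of $k$ directed paths that start at leaders and pairwise share only $v$. A *window* is an interval of steps whose union graph is $(2F+1)$-connected from $\mathcal L$.

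Windows can exist only if $n\ge 2F+2$, which we assume throughout.

**Remark 1.** By Menger's theorem, $k$-connectivity from $\mathcal L$ fails exactly when, for some follower $v$, a set $S\subseteq\mathcal V\setminus\{v\}$ with $|S|<k$ meets all paths from $\mathcal L$ to $v$. Let $Y$ be the set of agents that reach $v$ after $S$ is deleted. It contains no leader, and all its outside in-neighbors lie in $S$. Hence strong $k$-robustness implies $k$-connectivity from $\mathcal L$. Section V shows that the converse fails.

## III. Problem Formulation

We use the two time scales of [1]. The *communication rate* $\eta$ is the number of steps per state update. The $\tau$-th *update interval* is $\{(\tau-1)\eta,\dots,\tau\eta-1\}$. Normal leaders learn the reference value $f_r(\tau)$ at the start of this interval and take that state at time $\tau\eta$. Follower $i$ chooses its input at the end of the interval:

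$$x_i(\tau\eta)=x_i((\tau-1)\eta)+u_i(\tau).$$

States are constant between updates. The reference takes values in a known set of $2^B$ real numbers, $B\ge1$, which we identify with bit strings. Communication is measured in bits.

**Assumption 1.** Each agent knows $n$, $F$, $\eta$, the current step, its own label, and whether it is a leader. At step $t$, agent $i$ knows $\mathcal V_i(t)$ and which in-neighbor sent each message. Messages arrive within the step in which they are sent.

Knowledge of current neighbors is also assumed in [6], [9]. An agent need not know its out-neighbors, the leader set, or anything else about the graphs.

**Assumption 2.** The set $\mathcal A$ of *misbehaving* agents is fixed, unknown and $F$-total, and may contain leaders. Its members know the entire execution and have unlimited computing power. They may stay silent or send different arbitrary messages to different out-neighbors. All other agents are *normal*.

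**Problem 1.** Let $e(\tau)$ be the largest value of $|x_i(\tau\eta)-f_r(\tau)|$ over the normal followers. Find graph conditions, and an algorithm of polynomial cost, under which $e(\tau)$ reaches zero in finite time and stays there.

## IV. Main Results

The core of the solution transmits a single signal. Some agents are *sources*, and any agent may *fire*. If all normal leaders are sources, every normal agent should fire. If no normal agent is a source, no normal agent should fire.

Each agent tries to explain what it has heard as the work of $F$ liars. Its explanation is a vector of fractional blame, and it fires when no sufficiently small explanation remains. There are three difficulties.

1. There are too many routes to forward. Each agent therefore publishes its explanation and asks only for evidence against it.
2. Such requests can be forged, and in a digraph they may never reach the agents upstream. We show that at least one agent always gets its requests through (Lemma 4).
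3. A forged route can name innocent agents. We let their out-neighbors deny the forged statements, and treat the resulting contradiction as evidence (Lemma 5).

### A. The Algorithm

Number the steps of one update interval $1,\dots,\eta$, and set

$$r=\frac{1}{2^{12}n^6},\qquad \gamma=\frac{r}{4n},\qquad \xi=\frac{r}{8n^2},$$

$$K=\frac{2n^3}{\gamma^2},\qquad M=\frac{2n^3}{\xi},\qquad T=(nK+1)M=O(n^{29}).$$

A length $\ell$, polynomial in $n$ and $\eta$, is fixed in Lemma 2.

**Definition 3.** An *item* is a triple consisting of an author $a\in\mathcal V$, a time $t\in\{0,\dots,\eta\}$, and one of the following contents:

- the word *fire*;
- a triple $(m,j,\beta)$ with $0\le m\le K$, $1\le j\le\ell$ and $\beta\in\{0,1\}$, read as "bit $j$ of my $m$-th bulletin is $\beta$";
- $(+,J)$ or $(-,J)$, where $J$ is an item with time less than $t$.

An item of the last kind is an *answer* to $J$. It *confirms* or *denies* $J$ according to its sign. Two items *clash* if one denies the other, or if they have the same author and contents $(m,j,0)$ and $(m,j,1)$.

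**Definition 4.** A *chain* is a nonempty sequence of items, each confirming the next. Its first item is its *head* and its last is its *end*. A *witness* is either a chain ending in a fire item, or a pair of chains whose ends clash. The *support* of a chain or witness is the set $Q$ of its authors, and its *$y$-weight* is $y(Q)$.

Every normal agent $p$ keeps a *log* of the items it has written. An item that $p$ writes at step $t$ has author $p$ and time $t$. Nothing is erased during the interval.

At each step, $p$ first sends its log to its out-neighbors and to itself. We therefore regard every graph as having all self-loops. A message from an in-neighbor $b$ at step $t$ is replaced by the empty set if it is missing, longer than the bound in Lemma 2, or not a set of items with author $b$ and times less than $t$.

A chain or witness is *visible* to $p$ if its heads occur in the messages just received. It is *held* by $p$ if its heads are in $p$'s log. To *relay* a visible chain or witness, $p$ writes a confirmation of each head. It then holds the extended chain or witness, whose support has gained only $p$.

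Agent $p$ also *stores* a list of witnesses that it holds. Its explanation $y_p$ is the solution of

$$\min\|y\|^2\quad\text{subject to}\quad y\ge0,\quad y(p)=0,\quad y(Q)\ge1\ \text{ for each stored support }Q. \tag{3}$$

Truncating a coordinate at $1$ preserves feasibility, so $y_p\le1$ coordinatewise. When $p$ has stored $m$ witnesses, its *$m$-th bulletin* is an $\ell$-bit encoding of $y_p$ and of the list of all items on those witnesses.

---

**Algorithm 1: WB-RPA with parameter $F$ (one signal)**

*Initialization.* Each source has fired, and its log consists of a fire item with time $0$. Every other agent has an empty log, no stored witnesses, and $y_p=0$.

*At each step $t=1,\dots,\eta$,* all agents exchange logs. Then each agent $p$ that has not fired does the following.

1. **Learn.** If some visible witness has $y_p$-weight less than $1-\gamma$, relay one such witness, store the extended witness, and recompute $y_p$. If (3) is infeasible or $\|y_p\|^2>F^2+F/5$, fire by writing a fire item. If a witness was stored, skip rules 2–4.
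2. **Publish.** Write the $\ell$ bits of the current bulletin, unless they are already written.
3. **Spread.** For each agent $v$ and each $(m,j,\beta)$, relay a visible chain of least $y_p$-weight among those ending in an item with author $v$ and content $(m,j,\beta)$.
4. **Serve.** Consider each $(v,m)$ such that, for every $j$, exactly one $\beta$ has a visible chain as in rule 3 of $y_p$-weight at most $1/3$. If these bits encode a vector $y\ge0$ and a list of items, then:
   - (a) Relay a visible witness of least $y$-weight.
   - (b) For each listed $J$ with time less than $t$ whose author is a current in-neighbor, confirm $J$ if it is in that neighbor's message, and deny it otherwise.
   - (c) For each listed $J$ and each sign, relay a visible chain of least $y$-weight among those ending in an answer to $J$ with that sign.

Ties are broken lexicographically. A relay instruction is skipped if there is nothing to relay.

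---

**Remark 2.** Accepting a message when its routes have no small hitting set is the test of [6], and (3) is a fractional version of it. Using contradictions to locate faults is the idea of dispute control [12]. The counting argument in Lemma 2 is standard for minimum-norm cutting-plane methods [13]. The perturbation in Lemma 5 is modeled on half-integrality proofs for node multiway cut [14] and rooted cleaning problems [15]. Those proofs concern a known graph, whereas here the routes are unverified reports.

### B. Analysis of One Signal

Call an item *genuine* if its author is normal and actually wrote it. The first lemma shows that the signal cannot be forged.

**Lemma 1.** *The following hold on every graph sequence.*

*(a) If a chain has a genuine head and only normal authors, then all its items are genuine. Two genuine items never clash.*

*(b) If no normal agent is a source, then no normal agent fires.*

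*Proof.* At step $t$, a normal agent sends exactly the items it has written with times less than $t$. Hence a genuine answer to an item $J$ with a normal author is a confirmation if and only if $J$ is genuine. Also, a normal agent has only one $m$-th bulletin. This proves (a).

For (b), let $p$ be a normal agent that fires earliest. Its stored witnesses have genuine heads. Suppose one of them has support disjoint from $\mathcal A$. By (a), it is a single chain ending in a genuine fire item. That item was written before the step at which $p$ fires, a contradiction.

So every stored support meets $\mathcal A$, and the indicator vector of $\mathcal A$ is feasible in (3). Its squared norm is at most $F^2+F/5$, so $p$ does not fire. ∎

**Lemma 2.** *Each normal agent stores at most $K$ witnesses. The length $\ell$, the logs and the computation of normal agents are bounded by fixed polynomials in $n$ and $\eta$.*

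*Proof.* Suppose that storing a support $Q$ changes the explanation from $y$ to $y^+$. Then $y^+(Q)-y(Q)>\gamma$, and $y^+$ is feasible for the earlier program. By (1) and (2),

$$\|y^+\|^2-\|y\|^2\ge\frac{\gamma^2}{5n}.$$

Until the agent fires, $\|y_p\|^2\le F^2+F/5\le n^2/4$. So it stores at most $5n^3/(4\gamma^2)+1\le K$ witnesses.

By [11], $y_p$ is computed in polynomial time and has polynomial length. Times decrease strictly under nesting, so an item takes $O(\eta\log(n\eta)+\log(K\ell))$ bits. A bulletin lists at most $2K(\eta+1)$ items. Its required length thus depends only logarithmically on $\ell$, and a polynomial $\ell$ suffices.

Whatever it receives, a normal agent writes $O(nK\ell)$ items per step. This gives a polynomial bound on normal logs, which we use as the limit on accepted messages. Each received item is the head of at most $\eta+1$ chains. All visible chains and witnesses can therefore be enumerated in polynomial time. ∎

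We now turn to progress. Call a window *quiet* if no normal agent stores a witness during it. Consider a run of consecutive quiet windows, and let $U$ be the set of normal agents that have not fired. Throughout the run, $U$ and the explanations and current bulletins of its members are fixed.

Call an answer to $J$ *correct* if either of the following holds:

- the author of $J$ misbehaves;
- the author of $J$ is normal, and the answer is a confirmation exactly when $J$ is genuine.

For a given $J$, correctness depends only on the sign of the answer.

For $v\in U$ we track three kinds of quantities. Each is capped at $1$. An empty minimum is $1$ and an empty maximum is $0$.

- For $p\in U$ and each bit of $v$'s current bulletin, take the least $y_p$-weight of a chain held by $p$ that ends in an item with author $v$ stating that bit correctly. Let $\alpha(v,p)$ be the maximum over the bits.
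- For normal $p$, let $\omega(v,p)$ be the least $y_v$-weight of a witness held by $p$.
- For $p\in U$, $b\in\mathcal V$, and each item $J$ with author $b$ listed in $v$'s current bulletin, take the least $y_v$-weight of a chain held by $p$ that ends in a correct answer to $J$. Let $\chi(v,p,b)$ be the maximum over these items.

Say that $p$ *serves* $v$ in a window if it applies rule 4 to $v$'s current bulletin at every step of that window.

**Lemma 3.** *Suppose the update interval contains $T$ disjoint windows. Then there is a quiet window, with union graph $G$, at whose start the following hold for all $v,p\in U$.*

*(a) $\omega(v,v)\ge1-\gamma$ and $\alpha(v,v)\le\xi$.*

*(b) If $q\in U$ and $(q,p)\in G$, then $\alpha(v,p)\le\alpha(v,q)+\|y_p-y_q\|_1+\xi$.*

*(c) If $\alpha(v,p)\le1/3$, then $p$ serves $v$.*

*(d) Let $b\to p_1\to\dots\to p_h=v$ be a walk in $G$ in which $p_1,\dots,p_h\in U$ are distinct and serve $v$. Put $w=\sum_i y_v(p_i)$. Then*

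$$\chi(v,v,b)\le w+n\xi,$$

*and, if $b$ is normal,*

$$\omega(v,b)\ge1-\gamma-w-n\xi.$$

*Proof.* Enlarge the $T$ windows so that they partition the interval. By Lemma 2, at most $nK$ of them are not quiet, so some $M$ consecutive windows are quiet.

During this run there are at most $2n^2+n^3\le2n^3$ tracked quantities. They lie in $[0,1]$ and never increase, since logs only grow. As $M\xi=2n^3$, there is a window in which none decreases by more than $\xi$. Fix this window. Any upper bound valid at its end is valid at its start after adding $\xi$.

(a) Every witness held by $v$ at the start is visible to $v$ at the first step, and $v$ stores nothing. Hence $\omega(v,v)\ge1-\gamma$. By rule 2 and $y_v(v)=0$, we have $\alpha(v,v)=0$ at the end.

(b) Assume $\alpha(v,q)<1$, since otherwise there is nothing to prove. When the edge $(q,p)$ is present, the chains held by $q$ at the start are visible to $p$. Their $y_p$-weights exceed their $y_q$-weights by at most $\|y_p-y_q\|_1$. Rule 3 relays chains that are no heavier, and $y_p(p)=0$.

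(c) At every step, $p$ sees a chain of weight at most $1/3$ for each correct bit. Such a chain for the opposite bit would give a visible witness of weight at most $2/3<1-\gamma$. This cannot happen in a quiet window.

(d) Rule 4(b) makes $p_1$ write a correct answer to each listed item with author $b$. This holds even if $b$ misbehaves and stays silent, because $p_1$ knows that the edge is present. Hence $\chi(v,p_1,b)\le y_v(p_1)+\xi$. Rule 4(c) gives

$$\chi(v,p_{i+1},b)\le\chi(v,p_i,b)+y_v(p_{i+1})+\xi,$$

and summing proves the first bound. If $b$ is normal, rule 4(a) gives $\omega(v,v)\le\omega(v,b)+w+n\xi$ in the same way. Now apply (a). ∎

Fix this window. The next lemma finds an agent that is served by every member of $U$ that reaches it through $U$ at small weight. No edge is assumed to have a reverse edge.

**Lemma 4.** *If $U\ne\emptyset$, there is $v\in U$ with the following property. Whenever $p_1\to\dots\to p_h=v$ is a path of $G$ inside $U$ with $\sum_i y_v(p_i)\le r$, every $p_i$ serves $v$.*

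*Proof.* Let $H$ be the digraph on $U$ formed by the edges $(q,p)\in G$ with $\|y_p-y_q\|_1\le1/(4n)$. Let $N(p)$ be the number of agents that reach $p$ in $H$, counting $p$ itself. Put $\lambda=2n^2r$, and choose $v\in U$ to minimize

$$\|y_v\|^2+\lambda N(v). \tag{4}$$

Write $y=y_v$. By induction on $h$, we show that the first agent $p=p_1$ of any path as in the statement has three properties: $\|y_p-y\|_1\le1/(8n)$, $p$ reaches $v$ in $H$, and $p$ serves $v$. This suffices, since every suffix of such a path is again such a path. For $h=1$, use Lemma 3(a),(c).

Let $h\ge2$. By induction, $p_2,\dots,p_h$ serve $v$. Apply Lemma 3(d) with $b=p$. Every support $Q$ stored by $p$ satisfies

$$y(Q\setminus\{p\})\ge1-\gamma-n\xi-r\ge1-2r.$$

Obtain $z$ from $y$ by setting coordinate $p$ to zero and dividing by $1-2r$. Then $z$ is feasible for $p$'s program (3). Since $\|y\|^2\le n^2/4$,

$$\|y_p\|^2\le\|z\|^2\le(1+5r)\|y\|^2<\|y\|^2+\lambda. \tag{5}$$

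The choice (4) gives $\|y_p\|^2\ge\|y\|^2-(n-1)\lambda$. Hence $\|z-y_p\|^2\le n\lambda$ by (2), and (1) gives

$$\|z-y_p\|_1\le\sqrt{10n^4r}<\frac1{16n}.$$

Also $\|z-y\|_1\le r+3r\,y(\mathcal V)\le2nr<1/(16n)$. Thus $\|y_p-y\|_1\le1/(8n)$. The same bound holds for $p_2$, so $(p,p_2)\in H$, and $p$ reaches $v$ in $H$.

Suppose $v$ did not reach $p$ in $H$. Then $N(p)\le N(v)-1$, and by (5), $p$ would have a smaller value of (4) than $v$. So $H$ contains a path from $v$ to $p$. Applying Lemma 3(a),(b) along it gives

$$\alpha(v,p)\le\frac{n-1}{4n}+n\xi\le\frac13.$$

By Lemma 3(c), $p$ serves $v$. ∎

Connectivity has not been used so far. We now use it to show that the explanation of this agent cannot be optimal.

**Lemma 5.** *If all normal leaders are sources and the update interval contains $T$ disjoint windows, then every normal agent fires.*

*Proof.* Take the window of Lemma 3 and suppose $U\neq\emptyset$. Let $v$ be given by Lemma 4. It is a follower, since $U$ contains no leader. Write $y=y_v$ and $\sigma=y(\mathcal V)$.

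For $b\in\mathcal V$, let $d(b)$ be the least value of $\sum_i y(p_i)$ over walks $b\to p_1\to\dots\to p_h=v$ in $G$ with all $p_i\in U$. Put $d(b)=\infty$ if there is no such walk. The self-loop gives $d(v)=0$.

Call $b$ *near* if $d(b)\le r$. For near $b$, take a minimizing walk with distinct $p_i$. By Lemma 4, all of them serve $v$. So Lemma 3(d) applies with $w=d(b)$.

Define

$$s(a)=\min\{d(a),r\},\qquad g(a)=\min\{d(a)+y(a),r\}-s(a),$$

$$y'(a)=\begin{cases}y(a)-g(a),&a\notin\mathcal A,\\ y(a)+s(a),&a\in\mathcal A.\end{cases}$$

This removes the blame on normal agents within distance $r$ of $v$ and adds blame to the misbehaving agents. The vector $y'$ appears only in the analysis. We have $y'\ge0$ and $y'(v)=0$. Since $g(a)\le r-s(a)$,

$$y'(a)-y(a)\ge s(a)-r+r\,\mathbf 1[a\in\mathcal A]\qquad\text{for all }a. \tag{6}$$

*Step 1: the total blame drops.* We claim that

$$y'(\mathcal V)\le\sigma-(F+1)r. \tag{7}$$

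Take $2F+1$ paths in $G$ from leaders to $v$ that share only $v$. Follow one of them backward from $v$ to the first agent $b\notin U$. For an edge $(q',q)$ with $q\in U$, we have $d(q')\le d(q)+y(q)$, and hence $s(q')\le s(q)+g(q)$. As $s(v)=g(v)=0$, the agents strictly between $b$ and $v$ have total $g$-value at least $s(b)$.

Suppose $b$ is normal. Then it has fired, so $\omega(v,b)\le y(b)$. If $b$ is near, Lemma 3(d) gives $d(b)+y(b)\ge1-\gamma-n\xi\ge r$. If $b$ is not near, then $d(b)>r$. In both cases $s(b)+g(b)=r$. Including $b$, the path therefore carries total $g$-value at least $r$.

Let $\mathcal A'$ be the set of misbehaving agents at which the backward traversals stop. Since the paths are disjoint,

$$\sum_{a\notin\mathcal A}g(a)\ge(2F+1-|\mathcal A'|)r+\sum_{a\in\mathcal A'}s(a).$$

On the other hand,

$$\sum_{a\in\mathcal A}s(a)\le(F-|\mathcal A'|)r+\sum_{a\in\mathcal A'}s(a).$$

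Subtracting proves (7).

*Step 2: each stored constraint loses little.* Put $\delta=\gamma+2n\xi=r/(2n)$. We claim that the support $Q$ of every witness $W$ stored by $v$ satisfies

$$y'(Q)\ge1-r-\delta. \tag{8}$$

Call an item of $W$ near if its author is near. Let $J$ be such an item, with author $b$. It is listed in $v$'s bulletin. By Lemma 3(d), $v$ holds a chain $R_J$ of $y$-weight at most $d(b)+n\xi<1$ that ends in a correct answer to $J$. Fix these chains, and call $J$ *confirmed* or *denied* according to the end of $R_J$.

The heads of $W$ are genuine items of $v$, so they are near and confirmed. If $J$ is confirmed, then $R_J$ followed by any segment of $W$ starting at $J$ is a chain held by $v$. We use this to build a witness $W^*$ held by $v$, together with a set $C\subseteq Q$. Below, $b$ and $b'$ are the authors of $J$ and $J'$.

- **Case 1: some chain of $W$ has a denied item.** Let $J'$ be its first denied item, and let $J$ be the last near item before $J'$. Then $J$ is confirmed. One chain of $W^*$ is $R_J$ followed by the segment from $J$ to $J'$. The other is $R_{J'}$. Their ends clash. Let $C$ be the set of authors of the segment, including $b$ and $b'$.
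- **Case 2: no item is denied, and $W$ has two chains.** Let $J$ and $J'$ be the last near items of the two chains. Form $W^*$ by appending the tail starting at $J$ to $R_J$, and the tail starting at $J'$ to $R_{J'}$. Let $C$ be the set of authors of the two tails.
- **Case 3: no item is denied, and $W$ is a single chain.** Let $J$ be its last near item. Form $W^*$ by appending the tail starting at $J$ to $R_J$. Let $C$ be the set of authors of that tail.

In Cases 1 and 2, the set $C$ meets $\mathcal A$. To see this, suppose all its members are normal. Then the confirmed items that start the segment or tails are genuine, because their confirmations are correct. By Lemma 1(a), so are all items of the segment or tails. In Case 1 this contradicts the correct denial of $J'$. In Case 2 it gives two genuine items that clash.

In these two cases the only near members of $C$ are $b$ and $b'$. The term $s(a)-r$ is never positive, and it vanishes unless $a$ is near. Summing (6) over $C$ therefore gives, whether or not $b=b'$,

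$$y'(C)\ge y(C)+(d(b)-r)+(d(b')-r)+r.$$

By Lemma 3(a), $W^*$ has $y$-weight at least $1-\gamma$. Hence

$$y(C)+d(b)+d(b')+2n\xi\ge1-\gamma.$$

Together these give $y'(C)\ge1-r-\delta$.

In Case 3, (6) gives $y'(C)\ge y(C)+d(b)-r$, and Lemma 3(a) gives $y(C)+d(b)+n\xi\ge1-\gamma$. The same bound follows. Since $C\subseteq Q$ and $y'\ge0$, this proves (8).

*Step 3: contradiction with optimality.* By (7), $\sigma>0$. So $v$ has stored a witness, and $\sigma\ge1$. By (8), the vector $y'/(1-r-\delta)$ is feasible for $v$'s program. Hence

$$\|y'\|^2\ge(1-r-\delta)^2\|y\|^2\ge\|y\|^2-2r\Big(1+\frac1{2n}\Big)\|y\|^2.$$

Only coordinates in $\mathcal A$ increase from $y$ to $y'$, each by at most $r$. With (7), this gives

$$\begin{aligned}\|y'\|^2&\le(\sigma-(F+1)r)^2+\tfrac15\Big(\sum_a y(a)^2+2r\sigma+Fr^2\Big)\\&\le\|y\|^2-2r\sigma\big(F+\tfrac45\big)+\tfrac12n^2r^2.\end{aligned}$$

Comparing the two bounds,

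$$\sigma\big(F+\tfrac45\big)\le\Big(1+\frac1{2n}\Big)\|y\|^2+\tfrac14n^2r. \tag{9}$$

Since $v$ has not fired, $\sigma^2\le F^2+F/5$, so $\sigma\le F+\frac1{10}$. Since $y\le1$ coordinatewise,

$$\|y\|^2\le\sigma^2+\sigma/5\le\sigma\big(F+\tfrac3{10}\big).$$

Substitute this in (9) and use $F+\frac3{10}\le n/2$. We obtain $\sigma/2\le\sigma/4+n^2r/4$, so $\sigma\le n^2r<1$. This contradicts $\sigma\ge1$. Hence $U$ is empty. ∎

### C. Tracking

In each update interval, WB-RPA runs $2B$ fresh copies of Algorithm 1 in parallel, one for each pair $(j,\beta)\in\{1,\dots,B\}\times\{0,1\}$. A normal leader is a source in copy $(j,\beta)$ exactly when bit $j$ of $f_r(\tau)$ equals $\beta$. Followers are never sources.

If follower $i$ fires in exactly one copy for each $j$, it reads off a value $c$ and sets $u_i(\tau)=c-x_i((\tau-1)\eta)$. Otherwise it sets $u_i(\tau)=0$. When inputs are bounded by $u_M$, it clips this input to $[-u_M,u_M]$, as in [1].

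**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose every update interval contains $T=O(n^{29})$ disjoint windows. Under WB-RPA, every normal follower obtains $f_r(\tau)$ by the end of the $\tau$-th interval. Communication, memory and computation per agent and interval are polynomial in $n$, $B$ and $\eta$. Moreover:*

*(a) With unbounded inputs, $e(\tau)=0$ for all $\tau\ge1$.*

*(b) Suppose inputs are bounded by $u_M$, and $|f_r(\tau)-f_r(\tau-1)|\le u_M-\epsilon$ for some $\epsilon>0$ and all $\tau\ge1$. Then $e$ is nonincreasing, and $e(\tau)=0$ for all $\tau\ge\lceil e(0)/\epsilon\rceil$.*

*Proof.* In a copy that matches a bit of $f_r(\tau)$, all normal leaders are sources, so every normal agent fires by Lemma 5. In every other copy no normal agent is a source, so none fires by Lemma 1. Thus $c=f_r(\tau)$, which gives (a). Lemma 2 bounds the cost.

For (b), a normal follower is within $e(\tau-1)+u_M-\epsilon$ of $f_r(\tau)$ before it moves. The clipped input either reaches $f_r(\tau)$ or reduces the distance by $u_M$. Hence $e(\tau)\le\max\{0,e(\tau-1)-\epsilon\}$. ∎

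**Remark 3.** On a fixed digraph that is $(2F+1)$-connected from $\mathcal L$, each step is a window. So $\eta=T$ suffices, and all costs are polynomial in $n$ and $B$. Sending each message bit by bit gives a polynomial communication rate even when links carry one bit per step.

The next theorem shows that the connectivity requirement cannot be lowered. Its proof is the usual cut argument [5], [6].

**Theorem 2.** *Fix a graph sequence. Suppose that some deterministic algorithm with rate $\eta_0$ ensures $e(\tau)=0$ for all $\tau\ge1$, for every reference and every adversary allowed by Assumption 2. This algorithm may depend on the sequence and use unbounded messages. Then each of its update intervals is a window. Consequently, under Assumption 1, Theorem 1 applies to the same sequence with $\eta=T\eta_0$.*

*Proof.* Suppose the $\tau$-th interval is not a window. Take $v$, $S$ and $Y$ from Remark 1 for its union graph. Partition $S$ into sets $S_0$ and $S_1$ of size at most $F$.

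Consider executions $0$ and $1$ in which all agents follow the algorithm and act identically before this interval, but in which $f_r(\tau)$ differs. During the interval, the agents of $S_1$ misbehave in execution $0$ by sending what they send in execution $1$. Likewise, the agents of $S_0$ misbehave in execution $1$ by sending what they send in execution $0$. This defines both executions step by step.

The set $Y$ contains no leader and receives the same messages from outside in both executions. So the normal follower $v$ takes the same state in both, and it errs in one of them.

Finally, each update interval of length $T\eta_0$ consists of $T$ update intervals of length $\eta_0$. ∎

In the *asynchronous communication model*, agents keep their common clock and can identify senders, but do not know $\mathcal V_i(t)$. Messages may be lost, reordered or arbitrarily delayed. The *delivery graph* of an interval contains an edge $(b,p)$ between normal agents only if some message sent by $b$ in that interval reaches $p$ within it. Edges incident to misbehaving agents may be counted even if they carry nothing.

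We modify Algorithm 1 in two ways. Each message is stamped with its sending step, and among messages arriving together from one sender, one with the largest stamp is kept. Rule 4(b) answers $J$ only on the basis of a message from its author whose stamp exceeds the time of $J$.

**Theorem 3.** *Let Assumption 2 hold in the asynchronous communication model. Suppose every update interval contains $T$ disjoint subintervals whose delivery graphs are $(3F+1)$-connected from $\mathcal L$. Then the modified algorithm satisfies all conclusions of Theorem 1.*

*Proof.* A normal agent's message with stamp $t$ contains exactly its items with times less than $t$. So the proofs of Lemmas 1 and 2 are unchanged.

In Lemmas 3–5, use the given subintervals as windows, and let $G$ consist of the self-loops and the delivery edges between normal agents. Along each such edge, the receiver obtains a log containing everything that the sender held at the start of the window. In a quiet window, its stamp exceeds the times of all items listed in the current bulletins of $U$. Hence Lemmas 3 and 4 hold for $G$.

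At most $F$ of the $3F+1$ disjoint paths to a normal follower meet $\mathcal A$. So $G$ contains $2F+1$ such paths, which is all that Lemma 5 requires. The proof of Theorem 1 now applies. ∎

## V. Example

Let $F\ge1$ and $k=2F+1$. Arrange $km$ followers on a circle, where $m\ge2$, and let each send to its next $k$ neighbors. Add $k$ leaders. Each sends to a single follower, and these entry points are equally spaced.

Deleting at most $2F$ agents leaves some leader and its entry point intact. It also never removes $k$ consecutive followers, so the remaining followers are strongly connected. The graph is therefore $(2F+1)$-connected from $\mathcal L$.

No follower hears from two leaders, so the graph is not even strongly $2$-robust. Under MS-RPA, no follower ever accepts a reference value, even without an attack. A bounded relay range does not help when $m$ is large, because no follower is within $m/k$ hops of two leaders.

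By Theorem 1, WB-RPA tracks exactly on this graph with $\eta=T$ against any $F$ misbehaving agents. Now suppose the edges appear in an adversarial order, each at least once in every $W$ consecutive steps. Then $\eta=TW$ suffices.

## VI. Conclusion

With at most $F$ misbehaving agents in total, and with synchronous labeled agents that know their current in-neighbors, a finite-precision reference can be tracked exactly at polynomial cost under the optimal connectivity $2F+1$. The network may be directed, time-varying and unknown. Two questions remain. The first is how far the exponent can be reduced. The second is whether $3F+1$ can be lowered to $2F+1$ at polynomial cost in the asynchronous communication model, where a silent agent cannot be told apart from a missing link.
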